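# The P-Value Occupation Time Test Is Never Conservative at Small Levels: A Gaussian Manickam–Miklós–Singhi Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-value occupation time [PVOT] test rejects when pointwise level $\alpha$ tests reject on more than a fraction $\alpha$ of a nuisance parameter space. It has been claimed to have asymptotic level $\alpha$. We prove that, for $\chi^2(1)$ limits at small levels, the claimed inequality holds in reverse. (*i*) There is an absolute constant $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$, every Gaussian covariance kernel and every weighting measure, the null rejection probability is at least $\alpha$. (*ii*) Equality holds only if the limit statistics coincide on a set of measure at least $1-\alpha$. (*iii*) The factor of over-rejection is bounded below, up to a vanishing correction, by the stable rank of the kernel. These results extend the Bernoulli form of the Manickam–Miklós–Singhi inequality from independence to arbitrary Gaussian dependence. Our $\alpha_0$ is extremely small, so we also give an explicit bound for conventional levels. At the 5% level the rejection probability exceeds $.066$ in the design originally used to support the test, and it can exceed $.62$.

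## 1 Introduction

This paper determines the smallest possible null rejection probability of a smoothed p-value test. Let $\mathcal T_n(\lambda)$ be a test statistic indexed by a nuisance parameter $\lambda\in\Lambda$ that appears only under the alternative. Let $p_n(\lambda)$ be its pointwise p-value, and let $\mu$ be a probability measure on $\Lambda$. Suprema and averages of $\mathcal T_n(\lambda)$ have null distributions that depend on an unknown covariance kernel, so their critical values are usually bounded or simulated (Davies, 1977; Andrews and Ploberger, 1994; Hansen, 1996).

Hill (2015) proposes a rule that avoids the kernel altogether:

$$
\textbf{PVOT Test: }\text{reject }H_0\text{ if }\ \mathcal P_n^*(\alpha)\equiv\int_\Lambda I\big(p_n(\lambda)<\alpha\big)\,\mu(d\lambda)>\alpha .
$$

His Theorem 2.1 asserts that the limiting null rejection probability is at most $\alpha$, with equality under perfect dependence. He suggests on numerical grounds that equality holds much more widely.

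The proof of the upper bound contains an error. His Lemma A.1 bounds every moment in the expansion of $E[e^{k\mathcal P}]$ by $\alpha$, including the zeroth moment, which is one. A counterexample would show only that the test sometimes fails. It would leave open whether some substantial class of Gaussian limits makes the test valid.

We show that at small levels there is no such class for $\chi^2(1)$ statistics. Let $\mathcal Z$ be any zero mean, unit variance Gaussian process, and let $z$ be the two-sided level $\alpha$ normal critical value. Then

$$
P\left(\int_\Lambda I\big(|\mathcal Z(\lambda)|>z\big)\,\mu(d\lambda)>\alpha\right)\ \ge\ \alpha
\qquad\text{for all }\alpha\le\alpha_0 . \tag{1}
$$

The inequality has no error term, and $\alpha_0$ does not depend on the kernel, on $\mu$, or on the dimension or smoothness of the process. Equality forces the limiting PVOT test to be a single pointwise test.

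The average statistic behaves in the opposite way. For $\int\mathcal Z^2d\mu$, perfect dependence *maximizes* the rejection probability at the $\chi^2(1)$ critical value when $\alpha\le.215$ (Székely and Bakirov, 2003). For the PVOT it *minimizes* it.

Inequality (1) also belongs to a literature in combinatorics. Manickam and Miklós (1988) and Manickam and Singhi (1988) conjectured that, among $n\ge4k$ numbers with zero sum, at least a fraction $k/n$ of the $k$-subsets have nonnegative sum. The Bernoulli form says that a weighted average of independent Bernoulli($\alpha$) variables reaches its mean with probability at least $\alpha$. Alon, Emek, Feldman and Tennenholtz (2013) prove this when $1/\alpha$ is an integer. Milojević and Sudakov (2026) deduce it for all sufficiently small $\alpha$ from Pokrovskiy (2015), and the independent case has since been sharpened (arXiv:2612.17934). Those results concern the identity correlation matrix in (1). We know of no earlier version for general Gaussian dependence. Some restriction on dependence is needed: $1/\alpha$ disjoint events of probability $\alpha$, equally weighted, have occupation time identically $\alpha$.

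Our proof first finds the approximate shape of a possible counterexample and then excludes it by an exact comparison, as in the stability method of extremal combinatorics. The first step uses Hermite expansions, which are standard for correlated normal empirical distributions (Azriel and Schwartzman, 2015), in the manner of the level-$k$ inequalities of Boolean analysis (O'Donnell, 2014). The second needs a dimension-free lower tail bound. We obtain it by combining Stein's (1972) equation with the Gaussian change of variables used to estimate divergences (see Üstünel and Zakai, 2000).

Section 1.1 introduces two examples. Section 2 states the main theorem, and Section 3 gives a bound for conventional levels. The examples are completed in Section 4, and Section 5 concludes.

### 1.1 Examples

**Example 1.1 (Test of Omitted Nonlinearity).** Under strong identification, conditional moment statistics of the type in Bierens (1990) converge under the null to a squared Gaussian process. In the experiment of Hill (2015, Section 3.3), $\Lambda=[0,1]$, $\mu$ is Lebesgue measure, and the kernel is $\exp\{-(\lambda-\tilde\lambda)^2/2\}$. The reported asymptotic size of the 5% PVOT test is $.0499$.

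**Example 1.2 (Counting Significant Results).** Let $\Lambda=\{1,\dots,m\}$ with uniform $\mu$. The PVOT test rejects when the number of significant two-sided $z$-tests exceeds its null expectation $m\alpha$.

## 2 Asymptotic Theory

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and define $z$ by $2\bar\Phi(z)=\alpha$. Let $X=(X_1,X_2,\dots)$ have iid standard normal coordinates, and let

$$
\mathcal Z(\lambda)=\langle v_\lambda,X\rangle,\qquad K(\lambda,\tilde\lambda)=\langle v_\lambda,v_{\tilde\lambda}\rangle ,
$$

where $\lambda\mapsto v_\lambda$ is a measurable map into the unit sphere of $\ell^2$. Every zero mean, unit variance Gaussian vector has such a representation in law. So does every such process with continuous paths on a compact subset of $\mathbb R^k$. Define

$$
\mathcal P(\alpha)\equiv\int_\Lambda I(|\mathcal Z(\lambda)|>z)\,\mu(d\lambda),\qquad \beta\equiv P(\mathcal P(\alpha)>\alpha).
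$$

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(\mu)$, and put $\sigma^2\equiv\sum_i\kappa_i^2=\iint K^2\,d\mu\,d\mu$. The stable rank of $K$ is $\sigma^2/\kappa_1^2\ge1$.

The following assumption connects $\beta$ to the sample test. It is the $\chi^2(1)$ case of Hill's setting.

**Assumption 1 (weak convergence).** Under $H_0$:

*a.* $\Lambda\subset\mathbb R^k$ is compact, and $\{\mathcal T_n(\lambda)\}$ converges weakly in the sup-norm to $\{\mathcal Z(\lambda)^2\}$, where $\mathcal Z$ has continuous paths.

*b.* $p_n(\lambda)$ is jointly measurable, and $\sup_\lambda|p_n(\lambda)-2\bar\Phi(\mathcal T_n(\lambda)^{1/2})|\to0$ in probability.

Proofs are collected in Appendix A.

**Theorem 2.1.** *There are absolute constants $\alpha_0>0$ and $C<\infty$ such that the following hold for every $\alpha\in(0,\alpha_0]$, every $\mathcal Z$ and every $\mu$.*

*a. $\beta\ge\alpha$.*

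*b. $\beta=\alpha$ if and only if there is $\lambda^*\in\Lambda$ with*

$$
\mu\{\lambda:K(\lambda,\lambda^*)^2=1\}\ge1-\alpha . \tag{2}
$$

*c. $\beta\ge\alpha\,(\kappa_1/\sigma+C/z)^{-2}$.*

**Corollary 2.2.** *Under Assumption 1, $\liminf_nP(\mathcal P_n^*(\alpha)>\alpha)\ge\beta$ for every $\alpha\in(0,1)$. If $\alpha\le\alpha_0$, the PVOT test therefore fails to have asymptotic level $\alpha$ for every limit process that violates (2).*

**Remark 1.** Under (2), the event $\mathcal P(\alpha)>\alpha$ is almost surely the event $|\mathcal Z(\lambda^*)|>z$. The test can thus be valid at a small level only when smoothing has no effect on its limiting null decision.

**Remark 2.** Near equality can occur far from (2). Give a fixed weight $w\in(0,1)$ to one statistic, and spread the remaining weight evenly over $m$ further statistics, all independent. Then $\beta\to\alpha$ as $m\to\infty$, however small $w$ is. The sign of $\beta-\alpha$ is decided by two competing large deviation probabilities. The main task in the proof is to compare such probabilities uniformly over all covariance structures.

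**Remark 3.** The value of $\alpha_0$ that could be extracted from the proof is far below any level used in practice. We do not claim Theorem 2.1 at $\alpha=.05$.

## 3 Conventional Levels

For a given smooth kernel, over-rejection at a conventional level can be certified without simulation.

**Theorem 3.1.** *Let $\Lambda=[0,1]$ with Lebesgue measure, let $\alpha\le1/4$, and let $J_1,J_2\subset\Lambda$ be intervals of length $2\alpha$. Suppose $E(\mathcal Z(\lambda)-\mathcal Z(\tilde\lambda))^2\le L^2(\lambda-\tilde\lambda)^2$ within each interval, and $|K|\le\rho$ on $J_1\times J_2$. Then*

$$
\beta\ \ge\ \alpha\left\{1+(1-\alpha)(1-\rho^2)-\frac{8L}{3\pi}e^{-z^2/2}\right\}.
$$

## 4 Examples 1.1 and 1.2 Continued

### 4.1 Example 1.1: Test of Omitted Nonlinearity

Take $\alpha=.05$, $J_1=[0,.1]$ and $J_2=[.9,1]$. Theorem 3.1 applies with $L=1$ and $\rho^2=e^{-.64}<.528$. Since $e^{-z^2/2}<.147$,

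$$
\beta>.05\,(1+.448-.125)>.066 .
$$

The reported value $.0499$ therefore cannot be the asymptotic size in this design.

### 4.2 Example 1.2: Counting Significant Results

Let the $m$ statistics be independent, with $m\alpha<1$. The test rejects as soon as one statistic is significant, so $\beta=1-(1-\alpha)^m$. The stable rank is $m$, and $\beta/\alpha\to m$ as $\alpha\to0$. Hence Theorem 2.1.c is asymptotically sharp at every integer stable rank.

The choice $m=\lceil1/\alpha\rceil-1$ gives $\beta>.62$ at $\alpha=.05$, and $\beta\to1-1/e$ as $\alpha\to0$. Continuous paths do not prevent this. Place the $m$ variables on separated subintervals of $[0,1]$, each longer than $\alpha$, and rotate from one variable to the next across the gaps. The rejection probability is then at least as large.

Finally, $m=3$ and $\alpha=1/3$ give $\beta=7/27<\alpha$. Some restriction on the level is therefore necessary in Theorem 2.1.

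## 5 Conclusion

For two-sided Gaussian tests at small levels, $\alpha$ is the exact minimum of the PVOT null rejection probability. The minimum is attained only when the limiting test reduces to one pointwise test. A valid test is available from Markov's inequality: reject when $\mathcal P_n^*(q\alpha)>q$ for a fixed $q\in(0,1)$, as in Rüger (1978).

Three questions remain. The first is whether Theorem 2.1 holds at conventional levels. The second is whether it extends to one-sided and $\chi^2(k)$ limits. The third is whether the largest rejection probability tends to $1-1/e$ as $\alpha\to0$. That would be a Gaussian counterpart of Feige's inequality, whose sharp form for independent variables was recently proved (Fu et al., 2026; Nie and Wei, 2026).

## A Appendix: Proofs

Below, $c$ and $C$ are positive absolute constants that may change between occurrences, and $N$ is standard normal. We use $|\cdot|$ for the norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms. We express $X$ in whichever orthonormal basis is convenient.

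Identify $\mu$ with its image under $\lambda\mapsto v_\lambda$. For a finite measure $\nu$ on the unit sphere, put

$$
G_\nu\equiv\int\{I(|\langle v,X\rangle|>z)-\alpha\}\,d\nu,\qquad
\Sigma_\nu\equiv\int v\otimes v\,d\nu,\qquad
\sigma_\nu^2\equiv\|\Sigma_\nu\|_{HS}^2=\iint\langle v,v'\rangle^2d\nu\,d\nu .
$$

Write $G=G_\mu$, so that $\beta=P(G>0)$. The nonzero eigenvalues of $\Sigma_\mu$ are those of $K$.

For Theorem 2.1 and its lemmas we assume $z\ge2$. Mills' inequalities give

$$
z^2\alpha\le2z\phi(z)\le2z^2\alpha,\qquad \log(1/\alpha)\le z^2/2+z\le z^2 . \tag{A.1}
$$

Let $N,N'$ be standard bivariate normal with correlation $\rho$. For even square integrable $g,h$, the Hermite expansion and Cauchy–Schwarz give

$$
\operatorname{Cov}(g(N),h(N'))\le\rho^2\{\operatorname{Var}g(N)\operatorname{Var}h(N')\}^{1/2}. \tag{A.2}
$$

In particular $EG_\nu^2\le\alpha\sigma_\nu^2$.

**Proof of Theorem 2.1.** We use Lemmas A.1–A.4, which are stated and proved below.

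**Claim (c).** Lemma A.1 gives $\sqrt{\beta/\alpha}\ge(1-C/z^2)/(\kappa_1/\sigma+6/z)$. Since $\kappa_1\le\sigma$, the claim follows for large $z$.

**Claims (a) and (b).** Condition (2) implies $\beta=\alpha$ by Remark 1. It remains to prove that $\beta\le\alpha$ implies (2). Suppose, then, that $\beta\le\alpha$. We will fix a small absolute constant $\varepsilon\le1/1500$, and then take $z$ large. In particular $\alpha<1/200$.

*Step 1: decomposition.* Lemma A.2 gives a unit vector $e$ and a cap

$$
\mathcal C=\{v:1-|\langle v,e\rangle|\le\varepsilon^2/z^2\}
$$

of mass $w=\mu(\mathcal C)>0$, such that the restriction $R$ of $\mu$ to $\mathcal C^c$ satisfies $\sigma_R\le\varepsilon w$. Define the events

$$
A\equiv\big\{\mu(v\in\mathcal C:|\langle v,X\rangle|>z)\ge w/100\big\},\qquad
\mathcal L\equiv\{G_R\le-w/200\},\qquad
\mathcal W\equiv\{G_R>\alpha w\}\setminus A .
$$

Lemma A.3 gives $P(A)\ge\alpha$. The contribution $G-G_R$ of the cap exceeds $w/200$ on $A$, and it is always at least $-\alpha w$. Hence $G>0$ on the disjoint events $A\setminus\mathcal L$ and $\mathcal W$, so

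$$
\beta\ge P(A)-P(\mathcal L)+P(\mathcal W). \tag{A.3}
$$

Steps 2–4 show that $w<1/2$ would imply $P(\mathcal W)>P(\mathcal L)$, contradicting $\beta\le\alpha$.

*Step 2: the loss.* Assume $w<1/2$. Let $\xi_i$ be the eigenvalues of $\Sigma_R$, and put

$$
\omega(\theta)\equiv\sum_i\xi_i\min\{1,\theta\xi_i\}.
$$

This function is continuous, vanishes at zero, and tends to $1-w>w$. Choose $\theta$ with $\omega(\theta)=c_1w$, where $c_1=1/51200$, and set $D=\theta w$.

Lemma A.4, applied to the measure $\theta R$, gives $\log Ee^{-\theta G_R}\le128\,\theta\omega(\theta)=D/400$. Markov's and Chebyshev's inequalities therefore yield

$$
P(\mathcal L)\le e^{-D/400},\qquad P(\mathcal L)\le(200\varepsilon)^2\alpha . \tag{A.4}
$$

*Step 3: the gain under an inflated covariance.* Work in an eigenbasis of $\Sigma_R$. Let $Q$ be diagonal with entries $q_i=\min\{1,\theta\xi_i\}$. Then

$$
\operatorname{tr}(Q\Sigma_R)=c_1w,\qquad \sum_iq_i^2\le\theta\omega(\theta)\le D .
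$$

Set $M=12/c_1$ and $s=M/z^2$, and take $z$ large enough that $s\le1/200$. Let $\tilde P$ make the coordinates independent $N(0,1+sq_i)$. It is equivalent to $P$ because $\sum_iq_i<\infty$.

Under $\tilde P$, the variance of $\langle v,X\rangle$ is $1+s\langle v,Qv\rangle$. For $y\in[1,1+s]$, (A.1) shows that

$$
\frac{d}{dy}\,2\bar\Phi(z/\sqrt y)=zy^{-3/2}\phi(z/\sqrt y)\in\big[z^2\alpha/6,\ e^{M/2}z^2\alpha\big].
$$

Since $M$ is an absolute constant,

$$
\alpha+\frac{M\alpha}{6}\langle v,Qv\rangle\ \le\ \tilde P(|\langle v,X\rangle|>z)\ \le\ C\alpha . \tag{A.5}
$$

Integrating the first inequality against $R$ gives $\tilde EG_R\ge2\alpha w$.

The correlation of $\langle v,X\rangle$ and $\langle v',X\rangle$ under $\tilde P$ is at most $|\langle v,(I+sQ)v'\rangle|$ in absolute value. By (A.2) and (A.5),

$$
\widetilde{\operatorname{Var}}\,G_R\le C\alpha\,\big\|(I+sQ)^{1/2}\Sigma_R(I+sQ)^{1/2}\big\|_{HS}^2\le C\alpha\varepsilon^2w^2 .
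$$

Cantelli's inequality now gives $\tilde P(G_R>\alpha w)\ge\alpha/(C\varepsilon^2+\alpha)$. Markov's inequality and (A.5) give $\tilde P(A)\le C\alpha$. Taking $\varepsilon$ small and then $\alpha\le\varepsilon^2$, we obtain

$$
\tilde P(\mathcal W)\ge\alpha . \tag{A.6}
$$

*Step 4: comparison of gain and loss.* Put $p=1/(2s)$ and $x_i=sq_i$, so that $(p-1)x_i\le1/2$. Gaussian integration gives

$$
E\Big(\frac{d\tilde P}{dP}\Big)^p=\prod_i(1+x_i)^{(1-p)/2}\{1-(p-1)x_i\}^{-1/2}\le\exp\{p(p-1)s^2D/2\}.
$$

Here we used $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $-\log(1-y)\le y+y^2$ for $y\in[0,1/2]$.

Hölder's inequality and (A.6) imply $P(\mathcal W)\ge\alpha^{p/(p-1)}e^{-ps^2D/2}$. Now $p/(p-1)\le1+4s$, and $\alpha^s\ge e^{-M}$ by (A.1). Thus

$$
P(\mathcal W)\ge e^{-4M}\alpha\,e^{-sD/4}.
$$

On the other hand, take the geometric mean of the two bounds in (A.4), with weight $100s\le1/2$ on the first. Since $200\varepsilon<1$,

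$$
P(\mathcal L)\le\{(200\varepsilon)^2\alpha\}^{1-100s}e^{-sD/4}\le200\,\varepsilon\,e^{100M}\alpha\,e^{-sD/4}.
$$

Requiring $200\varepsilon<e^{-104M}$ gives $P(\mathcal W)>P(\mathcal L)$, whatever the value of $D$. This fixes $\varepsilon$ and rules out $w<1/2$.

*Step 5: the remaining case.* We now have $w\ge1/2$. Then $G_R\ge-\alpha(1-w)>-w/200$, so $\mathcal L$ is empty. By (A.3), $P(A)\le\alpha$. The last assertion of Lemma A.3 supplies $v_0$ with $\mu\{\pm v_0\}\ge w/2>\alpha$.

The event $|\langle v_0,X\rangle|>z$ has probability $\alpha$ and implies $G>0$. Since $\beta\le\alpha$,

$$
P\big(G>0,\ |\langle v_0,X\rangle|\le z\big)=0 . \tag{A.7}
$$

Suppose that $\mu(v\ne\pm v_0)>\alpha$. Choose $h\in\ell^2$, orthogonal to $v_0$, such that $\langle v,h\rangle\ne0$ for $\mu$-almost every $v\ne\pm v_0$. By Fubini's theorem, almost every draw from a nondegenerate Gaussian measure on $v_0^\perp$ will do.

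Replace $X$ by $X+th$. This leaves $\langle v_0,X\rangle$ unchanged. As $t\to\infty$, the occupation time converges almost surely to a value of at least $\mu(v\ne\pm v_0)>\alpha$. The event in (A.7) therefore has positive probability under the shifted law when $t$ is large. By the Cameron–Martin theorem that law is equivalent to $P$, a contradiction. Hence $\mu\{\pm v_0\}\ge1-\alpha$, which is (2). $\mathcal{QED}$.

**Lemma A.1.** *Let $r=\|G\|_2/(\sigma\sqrt\alpha)$. Then $r\le1$ and*

$$
1\le r\Big\{\Big(\frac{\kappa_1}{\sigma}+\frac6z\Big)\sqrt{\frac\beta\alpha}+\frac{C}{z^2}\Big\}.
$$

**Proof.** The bound $r\le1$ follows from (A.2). In an eigenbasis of $\Sigma_\mu$, put

$$
Y\equiv\int(\langle v,X\rangle^2-1)\,d\mu=\sum_i\kappa_i(X_i^2-1).
$$

For correlation $\rho$ we have $\operatorname{Cov}(I(|N|>z),N'^2)=2z\phi(z)\rho^2$. Hence

$$
E[GY]=2z\phi(z)\sigma^2\ge z^2\alpha\sigma^2 . \tag{A.8}
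$$

Lemma 1 of Laurent and Massart (2000), which extends to summable weights by taking limits, states that for $x>0$

$$
P(Y>2\sigma\sqrt x+2\kappa_1x)\le e^{-x},\qquad P(Y<-2\sigma\sqrt x)\le e^{-x}.
$$

Let $x_0=\log(1/\alpha)$, $y_+=2\sigma\sqrt{x_0}+2\kappa_1x_0$ and $y_-=2\sigma\sqrt{x_0}$. Each of $Y-y_+$ and $-Y-y_-$ exceeds $2\sigma(\sqrt x+x)$ with probability at most $\alpha e^{-x}$. Their positive parts therefore have $L^2$ norm at most $C\sigma\sqrt\alpha$.

Since $EG=0$, we have $EG_-=EG_+\le\|G\|_2\sqrt\beta$. Using $GY\le G_+Y_++G_-Y_-$,

$$
E[GY]\le\|G\|_2\big\{(y_++y_-)\sqrt\beta+C\sigma\sqrt\alpha\big\}.
$$

By (A.1), $y_++y_-\le\kappa_1z^2+6\sigma z$. Combine this with (A.8). $\mathcal{QED}$.

**Lemma A.2.** *For each $\varepsilon\in(0,1/2]$ there is $z(\varepsilon)$ with the following property. If $z\ge z(\varepsilon)$ and $\beta\le\alpha$, then some cap $\mathcal C=\{v:1-|\langle v,e\rangle|\le\varepsilon^2/z^2\}$ has mass $w>0$, and the restriction $R$ of $\mu$ to $\mathcal C^c$ satisfies $\sigma_R\le\varepsilon w$.*

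**Proof.** Here $o(1)$ refers to $z\to\infty$ with $\varepsilon$ fixed, uniformly in $\mu$. Lemma A.1 and $\beta\le\alpha$ give $r=1-o(1)$ and $\kappa_1=(1-o(1))\sigma$.

Let $\gamma(\rho)=\operatorname{Cov}(I(|N|>z),I(|N'|>z))$. This is a power series in $\rho^2$ with nonnegative coefficients and no constant term. Thus $\gamma(\rho)/\rho^2$ is nondecreasing in $|\rho|$.

Take $\rho_0=1-\varepsilon^2/z^2$, and write $N'=\rho_0N+bN''$ with $N''$ standard normal and independent of $N$. Then $\varepsilon/z\le b\le\sqrt2\,\varepsilon/z$. On the event

$$
\{z<N<z+b,\ \ -2<N''<-1\}
$$

we have $|N|>z\ge|N'|$. This event has probability at least $cb\phi(z)\ge c\varepsilon\alpha$. Therefore $\gamma(\rho_0)\le(1-c\varepsilon)\alpha$. For large $z$, and with a smaller $c$,

$$
\gamma(\rho)\le(1-c\varepsilon)\alpha\rho^2\qquad\text{whenever }|\rho|\le\rho_0 .
$$

Call a pair $(v,v')$ *near* if $|\langle v,v'\rangle|\ge\rho_0$. We have $\iint\gamma(\langle v,v'\rangle)\,d\mu\,d\mu=r^2\alpha\sigma^2$, and $\gamma(\rho)\le\alpha\rho^2$ for all $\rho$. Pairs that are not near must therefore contribute only $o(1)\sigma^2$ to $\sigma^2=\iint\langle v,v'\rangle^2d\mu\,d\mu$. Consequently

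$$
(\mu\otimes\mu)(\text{near pairs})\ge(1-o(1))\sigma^2 . \tag{A.9}
$$

Let $u$ be a top unit eigenvector of $\Sigma_\mu$, let $\Pi$ project onto $u^\perp$, and put $\delta=\varepsilon^2/8$. Then

$$
\iint\langle\Pi v,\Pi v'\rangle^2d\mu\,d\mu=\sigma^2-\kappa_1^2=o(1)\sigma^2 .
$$

A near pair satisfies $|v\mp v'|\le1/z$ for one choice of sign. If also $|\Pi v|^2\ge\delta$, then $|\langle\Pi v,\Pi v'\rangle|\ge\delta/2$ for large $z$. Such pairs have mass $o(1)\sigma^2$. So (A.9) remains true when $v$ is restricted to $\mathcal U=\{v:|\Pi v|^2<\delta\}$.

Since $(1-\delta)\mu(\mathcal U)\le\kappa_1\le\sigma$, some $e\in\mathcal U$ has a cap of mass $w\ge(1-\delta-o(1))\sigma$. Any two points of this cap have squared inner product $1-o(1)$. Hence $\sigma^2\ge(1-o(1))w^2+\sigma_R^2$, and

$$
\sigma_R^2\le(2\delta+o(1))\sigma^2\le\varepsilon^2w^2
$$

for large $z$. $\mathcal{QED}$.

**Lemma A.3.** *Let $\varepsilon\le1/1500$, and let $\nu$ be a probability measure on a cap $\{v:1-|\langle v,e\rangle|\le\varepsilon^2/z^2\}$. Then the event $A=\{\nu(v:|\langle v,X\rangle|>z)\ge1/100\}$ satisfies $P(A)\ge\alpha$. The inequality is strict unless $\nu\{\pm v_0\}\ge1/2$ for some $v_0$.*

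**Proof.** Change signs so that $\langle v,e\rangle>0$ on the support. Then $|v-e|\le\sqrt2\,\varepsilon/z$ there. Let $\eta_0$ be the infimum of the radii of closed balls that are centered at unit vectors and have mass at least $1/2$.

Suppose $\eta_0=0$. Every such ball meets a fixed compact set of mass greater than $1/2$. The centers of a sequence of shrinking balls therefore have a limit point $v_0$, and $\nu\{v_0\}\ge1/2$. Then $A\supset\{|\langle v_0,X\rangle|>z\}$, and we are done.

Otherwise put $\eta=3\eta_0/2\le3\varepsilon/z$. Choose a unit vector $u$ with $\nu(|v-u|\le\eta)\ge1/2$. Every ball of radius $\eta/2$ centered at a unit vector has mass less than $1/2$.

On the support, $d_v\equiv|v-u|\le6\varepsilon/z$. Write $v=c_v(u+b_v)$, where $b_v\perp u$ and $c_v=1-d_v^2/2\ge1/2$. The vector $v$ is the nearest point of the unit ball to $u+b_v$, so $|b_v-b_{v'}|\ge|v-v'|$.

Split $X$ into $t=\langle u,X\rangle$ and its independent orthogonal part $Y$. Then $\langle v,X\rangle>z$ exactly when $t>\tau_v(Y)$, where

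$$
\tau_v(Y)=z+a_v-\langle b_v,Y\rangle,\qquad 0\le a_v\equiv z(1/c_v-1)\le zd_v^2 .
$$

Define

$$
\tau(Y)\equiv\inf\{x:\nu(\tau_v(Y)\le x)\ge1/100\},\qquad \bar\tau\equiv\{\tau(Y)+\tau(-Y)\}/2 .
$$

The event $A$ occurs if $t>\tau(Y)$, and also if $-t>\tau(-Y)$. By convexity of $\bar\Phi$ on $[0,\infty)$,

$$
P(A\mid Y)\ge\bar\Phi(\tau(Y)_+)+\bar\Phi(\tau(-Y)_+)\ge\min\{1/2,\ 2\bar\Phi(\bar\tau)\}. \tag{A.10}
$$

We have $\nu(\tau_v(Y)<\tau(Y))\le1/100$, and likewise at $-Y$. Hence, under any coupling of $\nu$ with itself,

$$
\text{if }\ \tau_v(Y)+\tau_{v'}(-Y)\le x\ \text{ on a set of pairs of mass}>1/50,\ \text{ then }\ 2\bar\tau\le x . \tag{A.11}
$$

First use the diagonal coupling $v=v'$, on the set $d_v\le\eta$. The linear terms cancel, so $\bar\tau\le z+z\eta^2$ almost surely.

Next use the product coupling. The pairs with $d_{v'}\le\eta$ and $\Delta\equiv|v-v'|>\eta/2$ have mass at least $1/4$. For these pairs $d_{v'}\le2\Delta$, $d_v\le3\Delta$ and $\Delta\le3\varepsilon/z$. Thus $a_v+a_{v'}\le13z\Delta^2\le\Delta/2$.

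For each such pair, $\langle b_v-b_{v'},Y\rangle\ge\Delta$ with probability at least $\bar\Phi(1)$. In that case

$$
\tau_v(Y)+\tau_{v'}(-Y)\le2z-\eta/4 .
$$

The random mass of the pairs satisfying this inequality lies in $[0,1]$ and has mean at least $\bar\Phi(1)/4>.039$. It therefore exceeds $1/50$ with probability at least $1/60$. By (A.11), $P(\bar\tau\le z-\eta/8)\ge1/60$.

Substituting both bounds on $\bar\tau$ into (A.10) gives

$$
P(A)\ge\alpha+2\phi(z)\Big(\frac{\eta}{480}-z\eta^2\Big).
$$

This exceeds $\alpha$ because $z\eta\le3\varepsilon\le1/500$. $\mathcal{QED}$.

**Lemma A.4.** *Let $\nu$ be a finite measure on the unit sphere, and let $\xi_i$ be the eigenvalues of $\Sigma_\nu$. Then*

$$
\log Ee^{-G_\nu}\le128\sum_i\min\{\xi_i,\xi_i^2\}.
$$

**Proof.** It suffices to treat finitely supported $\nu$, and hence to work in $\mathbb R^d$. Indeed, approximate $\nu$ by empirical measures of the same total mass. For almost every sample, the strong law gives bounded almost sure convergence of the variables $G$, and trace norm convergence of the operators $\Sigma$. The eigenvalues then converge in $\ell^1$, so both sides converge.

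*Step 1: a bound for divergences.* Let $V:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with symmetric Jacobian satisfying $-S\preceq DV\preceq S$ almost everywhere. Here $S$ is a fixed positive semidefinite matrix with $\|S\|\le1/2$. Put $\delta V(x)=\langle x,V(x)\rangle-\operatorname{div}V(x)$. We claim that

$$
\log Ee^{-\delta V/2}\le\tfrac12|EV|^2+2\|S\|_{HS}^2 . \tag{A.12}
$$

Since $\operatorname{tr}\{(S-DV)(S+DV)\}\ge0$, we have $\|DV\|_{HS}\le\|S\|_{HS}$. The map $x\mapsto x+V(x)$ is a bi-Lipschitz bijection, so a change of variables gives

$$
E\big[\det(I+DV)\,e^{-\langle X,V\rangle-|V|^2/2}\big]=1 .
$$

As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that $Ee^{-\delta V-|V|^2/2}\le e^{\|S\|_{HS}^2}$.

The Gaussian Poincaré inequality gives $E|V|^2\le|EV|^2+\|S\|_{HS}^2$. Gaussian concentration shows that $W=|V|-E|V|$ satisfies $Ee^{tW}\le e^{t^2\|S\|^2/2}$ for all real $t$. Taking $t=\sqrt2N$ with $N$ independent gives $Ee^{W^2}\le(1-2\|S\|^2)^{-1/2}\le e^{2\|S\|^2}$. Since $|V|^2/2\le(E|V|)^2+W^2$,

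$$
Ee^{|V|^2/2}\le\exp\{|EV|^2+3\|S\|_{HS}^2\}.
$$

Cauchy–Schwarz now proves (A.12).

*Step 2: conditioning on the large eigenvalues.* Let $\Pi$ project onto the eigenvectors of $\Sigma_\nu$ with $\xi_i>1/16$, and let $\Pi'=I-\Pi$. Put

$$
T\equiv\int|\Pi v|^2d\nu=\sum_{\xi_i>1/16}\xi_i .
$$

The vectors with $|\Pi v|^2>1/2$ have mass at most $2T$, so they contribute at least $-2T$ to $G_\nu$. Let $\nu'$ be the restriction of $\nu$ to the other vectors. For these, write $\Pi'v=r_vu_v$ with $|u_v|=1$ and $r_v\ge1/\sqrt2$.

Condition on $\Pi X$, and define

$$
m_v=\langle\Pi v,X\rangle,\qquad \pi_v(m)=P(|m+r_vN|>z),\qquad h_v(y)=I(|m_v+r_vy|>z)-\pi_v(m_v).
$$

The function $k_v=\pi_v-\pi_v(0)$ is nonnegative. Also $|k_v''|\le2$, because $k_v''(m)=r_v^{-2}E[(N^2-1)I(|m+r_vN|>z)]$. Taylor's formula then gives $(k_v')^2\le4k_v$. Moreover,

$$
\alpha-\pi_v(0)\le2z\phi(z)(1/r_v-1)\le1-r_v^2=|\Pi v|^2 .
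$$

Therefore

$$
G_\nu\ge-3T+\int k_v(m_v)\,d\nu'+\int h_v(\langle u_v,X\rangle)\,d\nu' . \tag{A.13}
$$

*Step 3: Stein's equation.* Set $\psi_v(y)=\phi(y)^{-1}\int_y^\infty h_v\phi$. Then $y\psi_v-\psi_v'=h_v$ almost everywhere. Since $Eh_v(N)=0$ and $|h_v|\le1$, Mills' inequality gives $|y\psi_v(y)|\le1$, and hence $|\psi_v'|\le2$. Integration by parts gives

$$
E\psi_v(N)=E[Nh_v(N)]=r_vk_v'(m_v).
$$

On the range of $\Pi'$, define $V(x)=2\int\psi_v(\langle u_v,x\rangle)u_v\,d\nu'$. The last integral in (A.13) equals $\delta V(\Pi'X)/2$. We have

$$
\int u_v\otimes u_v\,d\nu'\preceq2\Pi'\Sigma_\nu\Pi'\preceq I/8 .
$$

So Step 1 applies conditionally, with $S=8\Pi'\Sigma_\nu\Pi'$. By Cauchy–Schwarz, the conditional mean of $V$ satisfies

$$
\tfrac12|EV|^2\le\tfrac14\int k_v'(m_v)^2d\nu'\le\int k_v(m_v)\,d\nu' .
$$

This term is cancelled by the middle term of (A.13). Hence (A.12) gives

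$$
\log E[e^{-G_\nu}\mid\Pi X]\le3T+128\sum_{\xi_i\le1/16}\xi_i^2\le128\sum_i\min\{\xi_i,\xi_i^2\}.
$$

The right side is not random, which proves the lemma. $\mathcal{QED}$.

**Proof of Corollary 2.2.** By Assumption 1, $p_n$ converges weakly in the sup-norm to $2\bar\Phi(|\mathcal Z|)$. If $\mu(p<\alpha)>\alpha$, then $\mu(p<\alpha-\eta)>\alpha$ for some $\eta>0$. The set $\{p:\mu(p<\alpha)>\alpha\}$ is therefore open in the space of bounded measurable functions. Apply the portmanteau theorem, and then Theorem 2.1. $\mathcal{QED}$.

**Proof of Theorem 3.1.** Let $f_i$ be the fraction of $J_i$ on which $|\mathcal Z|>z$. If either $f_i$ exceeds $1/2$, then $\mathcal P(\alpha)>\alpha$. Put $Y_i=f_i(2f_i-1)_+$. Then $0\le Y_i\le f_i\le1$, and $Y_i=0$ unless $f_i>1/2$. Thus

$$
\beta\ge E[Y_1+Y_2-Y_1Y_2]\ge2\alpha-2\sum_{i=1}^2E[f_i(1-f_i)]-E[f_1f_2].
$$

By (A.2), $E[f_1f_2]\le\alpha^2+\alpha(1-\alpha)\rho^2$.

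Let $v,v'$ be unit vectors at angle $\vartheta$, and use polar coordinates in their plane. The event $|\langle v,X\rangle|>z\ge|\langle v',X\rangle|$ requires radius greater than $z$, which has probability $e^{-z^2/2}$. Given the radius, the polar angle must lie in a set of length at most $2\vartheta$. The event therefore has probability at most $\vartheta e^{-z^2/2}/\pi$.

Within $J_i$, the curve $\lambda\mapsto v_\lambda$ is $L$-Lipschitz and lies on the sphere, so $\vartheta\le L|\lambda-\tilde\lambda|$. The mean of $|\lambda-\tilde\lambda|$ over $J_i\times J_i$ is $2\alpha/3$. Hence

$$
E[f_i(1-f_i)]\le\frac{2L\alpha}{3\pi}e^{-z^2/2}.
$$

Substitution completes the proof. $\mathcal{QED}$.
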